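\documentclass[a4paper,10pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\one}{\mathbf{1}}

\title{Combinatorial metrics: almost-isometries and the extension property up to a bounded error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pinheiro, Machado and Firer conjectured that the metric of a connected covering of $n$ coordinates has the MacWilliams extension property exactly when the covering consists of all the $k$-subsets, for some $k$. Xu, Kan and Han found counterexamples. We measure the failure by the \emph{defect}: the least $\delta$ such that every weight-preserving linear map between codes extends to a linear automorphism changing no weight by more than $\delta$. Over a fixed finite field, we show that $\delta+1$ has order $\min\{k,n/k\}$ for the covering by all $k$-subsets. We also show that a family of arbitrary coverings has bounded defect if, and only if, each of its weights agrees, up to a bounded additive error, with the weight given by all the $r$-subsets of some set of coordinates, with $r$ bounded.
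\end{abstract}

\section{Introduction}

Gabidulin's combinatorial metrics \cite{gab} describe channels in which one error event may corrupt any set of coordinates from a prescribed list. The weight of a vector is the least number of events that explains it. The Hamming, block and burst metrics all arise in this way. For the Hamming metric, MacWilliams \cite{mac} proved that a weight-preserving linear map between two codes is always the restriction of a linear isometry of the whole space. A metric for which this holds is said to have the MacWilliams extension property (MEP).

Pinheiro, Machado and Firer \cite{pmf} began the study of MEP for general combinatorial metrics. They treated unconnected coverings, and conjectured that a connected covering has MEP exactly when it is \emph{complete}, that is, when it consists of all the subsets of some size $k$. Xu, Kan and Han \cite{xkh} disproved the conjecture: using zeros of Krawtchouk polynomials, they found several classes of complete coverings without MEP. For a partition into $l$ blocks of the same size $k\geq2$, a theorem of Dyshko \cite{dys} on additive codes says that MEP holds over $\Fq$ exactly when $l\leq q$. These results decide whether an exact extension exists, but do not say how close to an isometry an extension can be. Maps between Hamming-metric codes that change weights have been studied for other purposes: to recognize coordinate projections \cite{bks}, and as a relaxation of code equivalence \cite{bfm}.

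We determine how much of the conjecture survives when an additive error is allowed. Let $\delta$ be the least error with which every weight-preserving map between codes extends to a linear automorphism, so that MEP means $\delta=0$. We prove the following.
\begin{enumerate}
\item The necessity half of the conjecture holds in approximate form. For every covering there are a set $S$ of coordinates and an integer $r$ such that the weight of every $x$ is within $6000(q+1)^2(\delta+1)$ of $|\supp(x)\cap S|/r$ (Theorem \ref{structure}). Nothing is assumed about connectivity or the sizes of the basic sets.
\item For fixed $q$, the complete coverings have $\delta+1$ of order $\min\{k,n/k\}$ (Theorem \ref{complete}). So the sufficiency half holds with an error that does not grow with the length $n$, but for $k$ of order $\sqrt n$ and large $n$ it fails by a constant fraction of the diameter.
\item For fixed $q$, a family of coverings has bounded $\delta$ exactly when approximations as in item 1 exist with both $r$ and the error bounded (Theorem \ref{main}).
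\end{enumerate}
We have not tried to optimize the constants.

Section \ref{prel} introduces the defect and the type of a covering. Section \ref{almost} deals with linear maps that almost preserve a Hamming weight. In Section \ref{small} we find the structure that a small defect imposes on a covering. Section \ref{ext} contains the upper and lower bounds, the classification, and explicit extremal examples.

\section{Preliminaries}\label{prel}

Let $\F$ be a \emph{covering} of $[n]=\{1,\ldots,n\}$, that is, a family of subsets, called \emph{basic sets}, whose union is $[n]$. For $X\subset[n]$, let $w(X)$ be the least number of basic sets whose union contains $X$. The function $w$ is monotone and subadditive, and it equals $1$ on singletons. The \emph{$\F$-weight} of $x\in\Fq^n$ is $w(x)=w(\supp(x))$, and the \emph{combinatorial metric} of $\F$ is $w(x-y)$. Its diameter is $D=w([n])$.

We write $\one_X$ for the indicator vector of $X$, $X^c$ for $[n]\setminus X$, and $|x|_S$ for $|\supp(x)\cap S|$. Codes and maps are always linear.

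\begin{definition}
A \emph{local equivalence} is a map $t:\C\to\Fq^n$, defined on a code $\C\subset\Fq^n$, with $w(tx)=w(x)$ for all $x\in\C$. The \emph{error} of an automorphism $T$ of $\Fq^n$ is $\max_x|w(Tx)-w(x)|$. The \emph{defect} $\delta=\delta_q(\F)$ is the least integer such that every local equivalence extends to an automorphism of error at most $\delta$.
\end{definition}

A local equivalence is injective, so it extends to some automorphism. Hence $0\leq\delta\leq D-1$, and $\delta=0$ is MEP.

\begin{definition}
Let $S\subset[n]$ and let $r,\eta$ be positive integers. The covering $\F$ has \emph{type} $(S,r,\eta)$ if
\[
\Big|\,w(X)-\frac{|X\cap S|}{r}\,\Big|\leq\eta\qquad\text{for every }X\subset[n].
\]
We denote by $\kappa(\F)$ the least value of $\max\{r,\eta\}$ over all the types of $\F$.
\end{definition}

\begin{example}
Every covering has type $(\emptyset,1,D)$. The \emph{complete covering} $\K_{n,k}$, formed by all the $k$-subsets of $[n]$, has $w(X)=\lceil|X|/k\rceil$, so it has type $([n],k,1)$.
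\end{example}

Given real numbers $\mu_1,\ldots,\mu_n$, we put $\mu(X)=\sum_{i\in X}\mu_i$ and $\mu(x)=\mu(\supp(x))$. We shall use the following theorem on nearly additive set functions.

\begin{proposition}[Kalton and Roberts \cite{kr}]\label{KR}
Let $f$ be a real function on the subsets of $[n]$ with $f(\emptyset)=0$ and $|f(Y)+f(Z)-f(Y\cup Z)|\leq E$ for all disjoint $Y,Z$. Then there are real numbers $\mu_1,\ldots,\mu_n$ with $|f(X)-\mu(X)|\leq45E$ for every $X$.
\end{proposition}

\section{Almost-Isometries of Hamming Weights}\label{almost}

Let $T$ be an automorphism of $\Fq^n$, and let $R_j\neq\emptyset$ be the support of the $j$-th row of its matrix. Put $J=\{j:|R_j|=1\}$ and $I=\bigcup_{j\in J}R_j$. As no two rows are proportional, there are a bijection $\pi:I\to J$ and scalars $c_i\neq0$ such that
\begin{equation}\label{mono}
(Tx)_{\pi(i)}=c_ix_i\qquad(i\in I,\ x\in\Fq^n).
\end{equation}
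We call $\pi:I\to J$ the \emph{monomial part} of $T$.

\begin{lemma}\label{rigid}
Let $\mu_1,\ldots,\mu_n\geq0$, and let $T$ be an automorphism such that $|\mu(Tx)-\mu(x)|\leq\varepsilon$ for every $x$. Then its monomial part satisfies
\[
\mu(I^c)+\sum_{i\in I}|\mu_i-\mu_{\pi(i)}|\leq12\varepsilon\qquad\text{and}\qquad\mu(J^c)\leq8\varepsilon .
\]
\end{lemma}

\begin{proof}
For $X\subset[n]$ let $N(X)=\{j:R_j\cap X\neq\emptyset\}$. If $x$ is uniform among the vectors supported in $X$, then $\mu(x)$ has mean $(1-1/q)\mu(X)$ and $\mu(Tx)$ has mean $(1-1/q)\mu(N(X))$. Hence
\begin{equation}\label{nbr}
|\mu(N(X))-\mu(X)|\leq2\varepsilon .
\end{equation}
Now let $X$ be a uniformly random subset of $[n]$. An index $j$ lies in $N(X)$ with probability $1/2$ if $j\in J$, and with probability at least $3/4$ otherwise. Averaging (\ref{nbr}) gives $\mu(J^c)/4\leq2\varepsilon$.

Put $\nu_i=\mu_{\pi(i)}$ for $i\in I$ and $\nu_i=0$ otherwise. Since $N(X)\cap J=\pi(X\cap I)$, we have $0\leq\mu(N(X))-\nu(X)\leq8\varepsilon$. By (\ref{nbr}), $-10\varepsilon\leq\nu(X)-\mu(X)\leq2\varepsilon$ for every $X$. Applying this to $\{i:\nu_i>\mu_i\}$ and to its complement, we get $\sum_i|\nu_i-\mu_i|\leq12\varepsilon$, which is the first inequality. \qed
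\end{proof}

For a map that is defined only on a code, the loss is quadratic. The variance computation below is a quantitative form of the orthogonality argument of Ward and Wood \cite{ww}. The case $h=0$, $S=[n]$ is MacWilliams' theorem.

\begin{proposition}\label{stable}
Let $S\subset[n]$, and let $t:\C\to\Fq^n$ be injective with $\big||tx|_S-|x|_S\big|\leq h$ for all $x\in\C$. Then $t$ extends to an automorphism $T$ with $\big||Tx|_S-|x|_S\big|\leq2qh^2$ for all $x\in\Fq^n$.
\end{proposition}

\begin{proof}
Consider two lists of functionals on $\C$, both indexed by $i\in S$: the functionals $x\mapsto x_i$ and the functionals $x\mapsto(tx)_i$. For each one-dimensional space $p$ of functionals, let $d_p$ be the number of nonzero entries of the first list that lie in $p$, minus the corresponding number for the second list. Let $\chi_p(x)$ be $0$ if $p$ vanishes at $x$, and $1$ otherwise. Then
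\[
|x|_S-|tx|_S=\sum_pd_p\chi_p(x).
\]
For uniform $x\in\C$ the variables $\chi_p$ are pairwise independent, each with variance $(q-1)/q^2$, and the left side has variance at most $h^2$. The $d_p$ are integers, so
\[
\sum_p|d_p|\leq\sum_pd_p^2\leq\frac{q^2h^2}{q-1}\leq2qh^2 .
\]
The numbers of zero entries in the two lists differ by $|\sum_pd_p|$. Pair as many entries of the first list as possible with proportional entries of the second, zeros being paired with zeros. This leaves $\frac12(\sum_p|d_p|+|\sum_pd_p|)\leq2qh^2$ entries unpaired in each list. We obtain $U\subset S$ with $|S\setminus U|\leq2qh^2$, an injection $\sigma:U\to S$ and scalars $c_i\neq0$ such that $(tx)_{\sigma(i)}=c_ix_i$ for $i\in U$ and $x\in\C$.

The maps $Px=(c_ix_i)_{i\in U}$ and $P'x=(x_{\sigma(i)})_{i\in U}$ send $\Fq^n$ onto $\Fq^U$, and $P't=P$ on $\C$. Thus $t$ embeds $\C\cap\ker P$ in $\ker P'$, and this embedding extends to an isomorphism $\ker P\to\ker P'$. Together with $t$, it defines a map $T$ on $\C+\ker P$ with $P'T=P$. Since $P'$ is onto, we can extend $T$ to $\Fq^n$ keeping $P'T=P$. The kernel of $T$ lies in $\ker P$, where $T$ is injective, so $T$ is an automorphism. Finally $|Tx|_{\sigma(U)}=|x|_U$ for every $x$, so $|Tx|_S$ and $|x|_S$ differ by at most $|S\setminus U|$. \qed
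\end{proof}

\section{Coverings with Small Defect}\label{small}

We first show that a small defect forces $w$ to be nearly additive. The proof tests the extension property on a two-dimensional code, modelled on the codes used in \cite[Example 3]{dys} and in the treatment of three components in \cite{pmf}. A minimum cover of $[n]$ makes room for such a code in any covering.

\begin{proposition}\label{additive}
For every covering and all disjoint $Y,Z\subset[n]$,
\[
0\leq w(Y)+w(Z)-w(Y\cup Z)\leq(q+1)^2\delta+q .
\]
\end{proposition}

\begin{proof}
Call the middle quantity the \emph{excess}. It is nonnegative by subadditivity. Put $m=(q+1)\delta+1$, and suppose for a contradiction that the excess is at least $(q+1)m$.

We begin by shrinking $Y$ and $Z$. The excess is at most $w(Y\cup Z)$, so a minimum cover of $Y\cup Z$ has at least $m$ members. Delete from $Y$ and $Z$ the points of $m$ of them. This lowers $w(Y\cup Z)$ by exactly $m$, and each of $w(Y)$, $w(Z)$ by at most $m$, so the excess is still at least $qm$. Deleting one more point changes the excess by at most $1$, and deleting all points makes it $0$. So we may assume, with $M=w(Y\cup Z)$, that
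\[
w(Y)+w(Z)=M+qm\qquad\text{and}\qquad M+m\leq D .
\]
Let $x=\one_{Y\cup Z}$ and $u=\one_Y$. The weight of $u-\alpha x$ is $w(Y)$ for $\alpha=0$, $w(Z)$ for $\alpha=1$, and $M$ for every other $\alpha\in\Fq$. Hence the integers $g_\alpha=M+m-w(u-\alpha x)$ are positive, and
\[
\sum_{\alpha\in\Fq}g_\alpha=q(M+m)-(M+qm)-(q-2)M=M .
\]

Shrink the members of a minimum cover of $[n]$ so as to get a partition of $[n]$ into $D$ pieces. A union of $s$ pieces has weight exactly $s$, for otherwise fewer than $D$ basic sets would cover $[n]$. As $M+m\leq D$, we can choose disjoint sets $G$ and $G_\alpha$ ($\alpha\in\Fq$) that are unions of $m$ and of $g_\alpha$ pieces, respectively. Put
\[
x'=\sum_\alpha\one_{G_\alpha}\qquad\text{and}\qquad u'=\one_G+\sum_\alpha\alpha\one_{G_\alpha}.
\]
These vectors are independent, $w(x')=M=w(x)$, and
\[
w(u'-\alpha x')=M+m-g_\alpha=w(u-\alpha x)\qquad(\alpha\in\Fq).
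\]
So $x'\mapsto x$, $u'\mapsto u$ is a local equivalence. Let $T$ be an extension of error at most $\delta$.

Let $z_\alpha=T\one_{G_\alpha}$ and $W=\bigcup_\alpha\supp(z_\alpha)$. Then $w(W)\leq\sum_\alpha(g_\alpha+\delta)=M+q\delta$. The vector $x=\sum_\alpha z_\alpha$ is supported in $W$. So is $u$, because $\supp(u)\subset\supp(x)$, and therefore so is $T\one_G=u-\sum_\alpha\alpha z_\alpha$. Since $w(x'+\one_G)=M+m$, we get
\[
M+m-\delta\leq w\big(T(x'+\one_G)\big)\leq w(W)\leq M+q\delta .
\]
This contradicts the choice of $m$. \qed
\end{proof}

\begin{corollary}\label{burst}
The bound $\delta\geq(l-q)/(q+1)^2$ holds
\begin{enumerate}
\item if $\F$ has $l$ connected components with at least two points each;
\item if $\F$ consists of the intervals of length $b\geq2$ (the $b$-burst metric) and $l=\lfloor n/b\rfloor$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, take two points of one basic set in each of the $l$ components, and put one in $Y$ and the other in $Z$. In the second, take $Y=\{1,b+1,\ldots,(l-1)b+1\}$ and $Z=Y+1$. In both cases $w(Y)=w(Z)=w(Y\cup Z)=l$. \qed
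\end{proof}

For equal blocks, this bound becomes positive exactly at Dyshko's threshold $l=q+1$. For fixed $q$ it then grows linearly with the diameter.

Propositions \ref{KR} and \ref{additive} show that $w$ is close to a weighted Hamming weight. One more local equivalence, of dimension one, shows that the coordinate weights may be taken equal on some set and zero elsewhere.

\begin{proposition}\label{uniform}
Let $E=(q+1)^2(\delta+1)$. There are $S\subset[n]$ and a real $\theta\geq0$ such that $\big|w(X)-\theta|X\cap S|\big|\leq2000E$ for every $X\subset[n]$.
\end{proposition}

\begin{proof}
By Propositions \ref{KR} and \ref{additive} there are real numbers $\mu'_i$ with $|w-\mu'|\leq45E$. Let $\mu_i=\max\{\mu'_i,0\}$. Given $X$, put $X^+=\{i\in X:\mu_i'>0\}$. By monotonicity,
\[
w(X)-45E\leq\mu'(X)\leq\mu(X)=\mu'(X^+)\leq w(X)+45E .
\]
So $|w-\mu|\leq45E$, and in particular every $\mu_i\leq46E$. Relabel the coordinates so that $\mu_1\geq\cdots\geq\mu_n\geq0$.

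Start from $(Y,Z)=(\emptyset,[n])$, and alternate two moves: remove the least element of $Z$, and then insert it in $Y$. The difference $w(Y)-w(Z)$ goes from $-D$ to $D$ by steps of $0$ or $1$. Stop when it is $0$. Then $Y$ is an initial segment, $Z$ is a final segment disjoint from it, and at most one point lies in neither. Choose $\theta\geq0$ with $\mu_i\geq\theta\geq\mu_j$ for all $i\in Y$ and $j\in Z$.

As $w(Y)=w(Z)$, some automorphism $T$ of error at most $\delta$ has $T\one_Y=\one_Z$. It changes $\mu$ by at most $90E+\delta$, so Lemma \ref{rigid} applies with $\varepsilon=91E$. By (\ref{mono}), its monomial part satisfies $\pi(Y\cap I)=Z\cap J$. Let $S=(Y\cap I)\cup(Z\cap J)$. By the choice of $\theta$,
\[
\sum_{i\in S}|\mu_i-\theta|=\sum_{i\in Y\cap I}\big((\mu_i-\theta)+(\theta-\mu_{\pi(i)})\big)=\sum_{i\in Y\cap I}|\mu_i-\mu_{\pi(i)}| .
\]
Apart from at most one point, $S^c$ is contained in $I^c\cup J^c$. Lemma \ref{rigid} therefore gives
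\[
\sum_{i\in S}|\mu_i-\theta|+\mu(S^c)\leq20\varepsilon+46E=1866E .
\]
The left side bounds $\big|\mu(X)-\theta|X\cap S|\big|$ for every $X$. Adding $45E$ completes the proof. \qed
\end{proof}

\begin{lemma}\label{integer}
Suppose that $\big|w(X)-\theta|X\cap S|\big|\leq\eta$ for all $X$, where $\theta>0$, $S\neq\emptyset$ and $\eta$ is a positive integer. Then $\F$ has type $(S,r,3\eta)$ for some positive integer $r$.
\end{lemma}

\begin{proof}
Let $s=\lfloor1/\theta\rfloor$. Take a maximal family of disjoint $(s+1)$-subsets of $S$, each contained in a basic set. Let $S_1$ be their union and $S_2=S\setminus S_1$. Since $w(S_1)\leq|S_1|/(s+1)$,
\[
0\leq\Big(\theta-\frac1{s+1}\Big)|S_1|\leq\eta .
\]
By maximality, every basic set meets $S_2$ in at most $s$ points. So if $S_2\neq\emptyset$, then $s\geq1$ and $w(S_2)\geq|S_2|/s$, whence
\[
0\leq\Big(\frac1s-\theta\Big)|S_2|\leq\eta .
\]
One of $S_1,S_2$ has at least $|S|/2$ elements. Thus $|\theta-1/r|\,|S|\leq2\eta$ for a positive $r\in\{s,s+1\}$, and the lemma follows. \qed
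\end{proof}

If $\theta=0$ or $S=\emptyset$ in Proposition \ref{uniform}, then $\F$ has type $(\emptyset,1,2000E)$. Otherwise Lemma \ref{integer} applies. We have proved:

\begin{theorem}\label{structure}
Every covering $\F$ has a type $(S,r,\eta)$ with
\[
\eta\leq6000(q+1)^2(\delta_q(\F)+1).
\]
\end{theorem}

The linear dependence on $\delta$ cannot be improved. Indeed, a partition into $l$ pairs has $\delta<l$, and it has disjoint sets of excess $l$, which forces $3\eta\geq l$ in every type.

\section{MacWilliams' Extension Property up to a Bounded Error}\label{ext}

We now estimate the defect of a covering of given type.

\begin{proposition}\label{upper}
If $\F$ has type $(S,r,\eta)$, then $\delta\leq8qr\eta^2+2\eta$.
\end{proposition}

\begin{proof}
A local equivalence changes $|x|_S$ by at most $2r\eta$. By Proposition \ref{stable}, it extends to an automorphism that changes $|x|_S$ by at most $8qr^2\eta^2$. This automorphism changes $w$ by at most $8qr\eta^2+2\eta$. \qed
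\end{proof}

This shows that the set $S$ is needed in Theorem \ref{structure}. The partition into $l$ singletons and one block of size $l$ has a type with $r=\eta=1$, so its defect is at most $8q+2$. Yet it has two $l$-sets of weights $l$ and $1$.

A lower bound requires two codes with \emph{exactly} the same weights, although we know $w$ only up to $\eta$. We find them by a pigeonhole argument borrowed from the partial colouring method of Beck \cite{beck} and Spencer \cite{spencer}.

\begin{lemma}\label{count}
For $\rho\geq1$ and $y\in\mathbb{R}^L$, at most $(9\rho)^L$ points $z\in\mathbb{Z}^L$ satisfy $\|z-y\|_1\leq\rho L$.
\end{lemma}

\begin{proof}
The number of such points is at most $e^L\prod_{i=1}^L\sum_{z\in\mathbb{Z}}e^{-|z-y_i|/\rho}$. The sum over $\mathbb{Z}$ of a nonnegative unimodal function is at most its maximum plus its integral. So each of these sums is at most $1+2\rho$, and $e(1+2\rho)\leq9\rho$. \qed
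\end{proof}

\begin{proposition}\label{lower}
Let $c=1/(24\cdot700^2)$. If $\F$ has type $(S,r,\eta)$, then
\[
\delta+2\eta\geq\frac{c}{q+1}\min\Big\{r,\frac{|S|}{r\eta}\Big\}.
\]
\end{proposition}

\begin{proof}
Put $b=700\eta$ and $\Lambda=\min\{(r/700)^2,|S|/b\}$. If $\Lambda<1$, the right side is less than $1$ and there is nothing to prove. Otherwise, let $m\geq1$ be the largest integer with $L=(q^m-1)/(q-1)\leq\Lambda$. Then $\Lambda<qL+1\leq(q+1)L$.

Choose pairwise nonproportional nonzero functionals $\varphi_1,\ldots,\varphi_L$ on $\Fq^m$, and disjoint $b$-subsets $S_1,\ldots,S_L$ of $S$. For $a\in\{0,\ldots,b-1\}^L$ define $f_a:\Fq^m\to\Fq^n$ as follows: $f_a(v)$ has the entry $\varphi_p(v)$ in the first $a_p$ coordinates of $S_p$, for each $p$, and zeros elsewhere. Let $v_1,\ldots,v_L$ represent the one-dimensional subspaces of $\Fq^m$, and put
\[
\Phi(a)=\big(w(f_a(v_1)),\ldots,w(f_a(v_L))\big)\in\mathbb{Z}^L .
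\]

Take $a$ uniformly at random. Then $|f_a(v_i)|_S$ is a sum of at most $L$ of the independent variables $a_p$, so its standard deviation is at most $b\sqrt L\leq r\eta$. Let $y_i$ be its mean divided by $r$. By the type condition, $|w(f_a(v_i))-y_i|$ has mean at most $2\eta$. By Markov's inequality, $\|\Phi(a)-y\|_1\leq4\eta L$ for at least half of all $a$. Lemma \ref{count} now shows that some fibre of $\Phi$ has at least
\[
\frac{b^L}{2(36\eta)^L}>9^L
\]
elements. By the same lemma with $\rho=1$, this fibre contains $a,a'$ with $\|a-a'\|_1>L$. Exchanging them if necessary, we have
\[
\sum_p\max\{a_p-a'_p,0\}>L/2 .
\]

Since $w(f_a(v))=w(f_{a'}(v))$ for every $v$, the two maps have the same kernel, and $f_a(v)\mapsto f_{a'}(v)$ is a local equivalence. Let $T$ be an extension of error at most $\delta$. It changes $|x|_S$ by at most $r(\delta+2\eta)$. Lemma \ref{rigid}, with $\mu$ the indicator of $S$, gives $|S\setminus I|\leq12r(\delta+2\eta)$.

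Suppose that $i\in I$ is one of the $a_p$ coordinates that carry $\varphi_p$ in $f_a$. By (\ref{mono}), $\pi(i)$ is one of the $a'_p$ coordinates that carry $\varphi_p$ in $f_{a'}$. Hence $|S_p\setminus I|\geq a_p-a'_p$ for every $p$, and $|S\setminus I|>L/2$. We conclude that
\[
\delta+2\eta>\frac{L}{24r}>\frac{\Lambda}{24(q+1)r}\geq\frac{c}{q+1}\min\Big\{r,\frac{|S|}{r\eta}\Big\},
\]
as required. \qed
\end{proof}

We can now measure the failure of the conjecture of \cite{pmf}.

\begin{theorem}\label{complete}
For all $1\leq k\leq n$ and every $q$, with $c$ as in Proposition \ref{lower},
\[
\frac{c}{q+1}\min\Big\{k,\frac nk\Big\}-2\ \leq\ \delta_q(\K_{n,k})\ \leq\ \min\Big\{2q(k-1),\Big\lceil\frac nk\Big\rceil-1\Big\}.
\]
In particular, $\delta_q(\K_{n,k})+1$ equals $\min\{k,n/k\}$ up to factors that depend only on $q$.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{lower} for the type $([n],k,1)$. A local equivalence changes Hamming weights by at most $k-1$. By Proposition \ref{stable}, it extends to an automorphism that changes them by at most $2q(k-1)^2\leq2q(k-1)k$, and hence changes $w$ by at most $2q(k-1)$. The remaining bound is $\delta\leq D-1$. \qed
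\end{proof}

Putting the results of the last two sections together, we reach the classification.

\begin{theorem}\label{main}
There is a constant $C_q$, depending only on $q$, such that every covering $\F$ satisfies
\[
\delta_q(\F)\leq9q\,\kappa(\F)^3\qquad\text{and}\qquad\kappa(\F)\leq C_q\,(\delta_q(\F)+1)^2 .
\]
Consequently, over a fixed finite field, a family of coverings has bounded defect if, and only if, its members have types $(S,r,\eta)$ with $r$ and $\eta$ uniformly bounded.
\end{theorem}

\begin{proof}
The first inequality follows from Proposition \ref{upper}. For the second, Theorem \ref{structure} gives a type $(S,r,\eta)$ with $\eta=O_q(\delta+1)$. By Proposition \ref{lower}, one of $r$ and $|S|/(r\eta)$ is $O_q(\delta+1)$. In the first case $\kappa(\F)=O_q(\delta+1)$. In the second, $D\leq|S|/r+\eta=O_q((\delta+1)^2)$, and we use the type $(\emptyset,1,D)$. \qed
\end{proof}

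We finish with explicit examples over $\mathbb{F}_2$. They are built from a classical two-weight code defined by a quadric (see \cite{ck}). Let $k=2^s\geq4$, let $Q(\xi)=\xi_1\xi_2+\cdots+\xi_{2s-1}\xi_{2s}$, and let $A=\{\xi\in\mathbb{F}_2^{2s}:Q(\xi)=1\}$. Factoring over the $s$ pairs of variables gives
\[
\sum_\xi(-1)^{Q(\xi)+\xi\cdot v}=(-1)^{Q(v)}k .
\]
Hence $|A|=k(k-1)/2$, and for $v\neq0$ the word $(\xi\cdot v)_{\xi\in A}$ has Hamming weight $k^2/4$ or $k^2/4-k/2$. Call $v$ \emph{heavy} or \emph{light}, respectively. A uniformly random invertible matrix sends a given nonzero vector into $A$ with probability $|A|/(k^2-1)<1/2$. So we may fix an invertible $g$ with $|A\cap g^{\top}A|<|A|/2$.

Consider any code parametrized by $v$ whose coordinates include the set $A$, the entry at $\xi\in A$ being $\xi\cdot v$. Let $t$ send the word of $v$ to the word of $gv$. Suppose that an automorphism extends $t$ and changes $|x|_A$ by at most $\varepsilon$. By Lemma \ref{rigid}, all but at most $12\varepsilon$ points $\xi\in A$ satisfy $\xi\in I$ and $\pi(\xi)\in A$. For these points, (\ref{mono}) gives $\xi=g^{\top}\pi(\xi)\in A\cap g^{\top}A$. Therefore
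\begin{equation}\label{quadric}
\varepsilon>\frac{|A|}{24}=\frac{k(k-1)}{48}.
\end{equation}
As $t$ itself changes $|x|_A$ by at most $k/2$, the quadratic loss in Proposition \ref{stable} is unavoidable.

\begin{example}[Complete coverings]
Cover $A$ by all its $k$-subsets. Every nonzero word $(\xi\cdot v)_{\xi\in A}$ has weight $k/4$, so $t$ is a local equivalence. An extension of error at most $\delta$ changes Hamming weights by less than $k(\delta+1)$. By (\ref{quadric}), $\delta+1>(k-1)/48$, while the diameter is $k/2$.
\end{example}

\begin{example}[Sharpness of Proposition \ref{upper}]
Write $k=2rh$, where $r$ and $h$ are powers of $2$. Let $U=\mathbb{F}_2^{2s}\setminus\{0\}$, and for $v\neq0$ let $U_v=\{\xi:\xi\cdot v=1\}$. These are distinct sets of size $k^2/2$. Cover $U$ by the sets $U_v$ with $v$ heavy, by two halves of each $U_v$ with $v$ light, and by three sets of equal size that partition $U$. This covering has diameter at most $3$. In it, $U_v$ has weight $1$ for heavy $v$ and weight $2$ for light $v$.

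Let $\F$ be the disjoint union of $h$ copies of this covering and of the covering of $A$ by all its $r$-subsets. It has type $(A,r,\eta)$ with $\eta=3h+1$. Take the code with entry $\xi\cdot v$ at each point $\xi$ of $A$ and of the copies of $U$. The word of a heavy $v$ has weight $k^2/(4r)+h$, and that of a light $v$ has the same weight $(k^2/(4r)-h)+2h$. So $t$ is a local equivalence, and (\ref{quadric}) with $\varepsilon=r(\delta+2\eta)$ gives
\[
\delta>\frac{rh^2}{24}-6h-2 .
\]
Thus the order $r\eta^2$ in Proposition \ref{upper} is attained for $q=2$. Taking $r=h$ shows that the exponent $3$ in Theorem \ref{main} is also optimal for $q=2$.
\end{example}

The other exponent in Theorem \ref{main} cannot be less than $1$, by the remark after Theorem \ref{structure}. We leave open whether it can be lowered from $2$ to $1$.

\end{document}
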